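# A short convergence proof for a proximal bundle algorithm with downshifted tangents

Claude

*Autonomous unpublished manuscript*

**Abstract** For a constrained program on $\mathbb R^n$ with lower-$C^1$ objective and constraint, we give a direct proof of the convergence theorem of Dao and Noll: every accumulation point of the serious iterates of their proximal bundle algorithm is critical for the progress function. Near a non-critical point, all working models decrease along one fixed direction at one fixed rate. This yields a lower bound on the predicted decrease, which controls the proximity parameter, the null steps and the serious steps. Beyond elementary analysis and convexity, we use only the formula for the subdifferential of a maximum of smooth functions. Criticality of accumulation points is obtained without a bounded level set, a feasible starting point, or a finite cap on the memory parameter.

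**Keywords** Bundle method · downshifted tangent · lower-$C^1$ function · progress function · proximity control

## 1 Introduction

Bundle methods minimize a nonsmooth function through a model assembled from its tangents. For a nonconvex function, a tangent may pass above the graph at the current iterate, and a classical remedy is to shift it down [13]. The model need still not minorize the function, and this is the main obstacle to a convergence proof.

This paper concerns the algorithm with downshifted tangents that Dao and Noll [7] use to minimize the Hankel norm. Their main theorem [7, Theorem 1] states that, for lower-$C^1$ data, a feasible starting point and a bounded initial level set, all accumulation points of the serious iterates are critical. We give a short proof, which needs only the first of these three hypotheses.

The idea is the following. Near a non-critical point, all subgradients have uniformly negative slope in some direction $u$. A cutting plane drawn nearby inherits this slope. A cutting plane drawn further away starts a definite amount below the function at the current iterate $x$, because of the downshift. In both cases the plane is low at $x+\theta u$ for small $\theta>0$. Inserting this point into the tangent program gives the estimate from which the theorem follows.

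The proof in [7] forms the upper envelope of all downshifted tangents, appeals to Noll [14] to see that it is a strict first-order model, and indicates how to adapt the convergence theory of Noll, Prot and Rondepierre [16]. Related results, which also cover upper-$C^1$ functions, are in [5, 6], and a trust-region version is in [15]. Our proof needs no envelope and no model or oracle axioms. It takes no limits of aggregate subgradients, and it has no separate case for a diverging proximity parameter. The more recent analyses [11, 12, 20] assume weak convexity, which a lower-$C^1$ function such as $-|x|^{3/2}$ does not have.

Several ingredients are borrowed. The overall plan is the Cauchy decrease argument for trust regions [3]. A nonsmooth version is given in [2], and descent directions common to all nearby subgradients go back to Goldstein [9]. Lower bounds on the proximal decrease also drive the convex analysis in [8]. The fact that a nearly exact downshifted tangent must originate near $x$ is used in [14] and [15, Proposition 3.8] to check axioms. The comparison of the two test quotients comes from [14, 16], where the predicted decrease is bounded below under an assumption on the aggregate subgradients. The null step argument is the classical one [4, 10], and the device that traps the iterates in a ball is familiar from [1]. Our contribution is the uniform estimate of Lemma 2 and the short route to the theorem that it opens.

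Section 2 collects the properties of the progress function, and Sect. 3 recalls the algorithm. The estimates near a non-critical point are derived in Sect. 4, and the theorem is proved in Sect. 5.

### Notation

We write $B(x,r)$ for the closed Euclidean ball and $a_+=\max\{a,0\}$. The symbol $\partial$ denotes the Clarke subdifferential, and $\partial_1$ the one with respect to the first variable.

A function $\psi:\mathbb R^n\to\mathbb R$ is *lower-$C^1$* [19] if near each point it has a representation $\psi(y)=\max_{z\in K}\Psi(y,z)$, with $K$ compact and $\Psi$, $\nabla_y\Psi$ jointly continuous. Such a function is locally Lipschitz, and by [18, Theorem 10.31],

$$\partial\psi(y)=\operatorname{conv}\{\nabla_y\Psi(y,z): z\in K,\ \Psi(y,z)=\psi(y)\}.\tag{1}$$

The indices $z$ occurring in (1) are called *active*.

## 2 The progress function

Throughout, $f,h:\mathbb R^n\to\mathbb R$ are lower-$C^1$, and the program to be solved is

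$$\text{minimize } f(x)\quad\text{subject to } h(x)\le 0.\tag{2}$$

For a fixed $\nu>0$, the progress function of [7], which follows an idea of Polak [17], is

$$F(y,x)=\max\{f(y)-f(x)-\nu h(x)_+,\ h(y)-h(x)_+\}.$$

It satisfies $F(x,x)=0$. On every bounded set, $F(\cdot,x)$ has a Lipschitz constant independent of $x$. Taking the disjoint union $K$ of the index sets for $f$ and $h$, we can write, for $y$ near any given point,

$$F(y,x)=\max_{z\in K}P(y,x,z),\tag{3}$$

with $P$ and $\nabla_yP$ continuous in $(y,x,z)$. Thus (1) applies to $F(\cdot,x)$.

We call $x$ *critical* if $0\in\partial_1F(x,x)$. It is a *Karush–Kuhn–Tucker point* of (2) if $h(x)\le0$ and there is $\lambda\ge0$ with $0\in\partial f(x)+\lambda\partial h(x)$ and $\lambda h(x)=0$. It is a *critical point of constraint violation* if $0\in\partial h(x)$ and $h(x)\ge0$. Remark 1 explains why the case $h(x)=0$ must be included.

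**Lemma 1** *Let $\bar x\in\mathbb R^n$.*

(i) *If $\bar x$ is not critical, there are a unit vector $u$ and $\eta>0$ such that $g^\top u\le-2\eta$ for all $x,y$ near $\bar x$ and all $g\in\partial_1F(y,x)$.*

(ii) *For each $\varepsilon>0$, we have $F(y,x)+g^\top(x-y)\le\varepsilon\|y-x\|$ for all $x,y$ near $\bar x$ and all $g\in\partial_1F(y,x)$.*

*Proof* By (1) and (3), it suffices to treat $g=\nabla_yP(y,x,z)$ with $z$ active at $(y,x)$.

(i) Separating $0$ from the compact convex set $\partial_1F(\bar x,\bar x)$, we find $u$ and $\eta$ with $g^\top u<-2\eta$ on this set. The continuous function

$$\min\{P(y,x,z)-F(y,x),\ \nabla_yP(y,x,z)^\top u+2\eta\}$$

is then negative at $(\bar x,\bar x,z)$ for every $z\in K$. Since $K$ is compact, it is negative for all $x,y$ near $\bar x$ and all $z$. For active $z$ the first entry vanishes, so the second is negative.

(ii) By compactness of $K$, we have $\|\nabla_yP(y',x,z)-\nabla_yP(y,x,z)\|\le\varepsilon$ for all $z$ and all $x,y,y'$ in a small ball about $\bar x$. For active $z$, the mean value theorem gives

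$$F(y,x)+g^\top(x-y)\le P(x,x,z)+\varepsilon\|y-x\|,$$

and $P(x,x,z)\le F(x,x)=0$. □

Part (ii) is a form of Spingarn's submonotonicity property [19].

## 3 Proximal bundle algorithm

We first describe one inner loop. Its center $x=x^j$ and its symmetric matrix $Q=Q_j$ are fixed, and we omit them from the notation. Let $y^1,y^2,\dots$ be the trial points, and put $y^0=x$ and $d_k=y^k-x$. A subgradient $g_k\in\partial_1F(y^k,x)$ determines a tangent, a downshift and a cutting plane,

$$t_k(y)=F(y^k,x)+g_k^\top(y-y^k),\qquad s_k=\big[t_k(x)+c\|d_k\|^2\big]_+,\qquad m_k=t_k-s_k,$$

where $c>0$ is fixed. In particular, $m_0=g_0^\top(\cdot-x)$ is the exactness plane, and

$$m_k(y)\le-c\|d_k\|^2+g_k^\top(y-x)\qquad(k\ge0).\tag{4}$$

For a convex working model $\phi_k$ and a proximity parameter $\tau_k>0$, put

$$\Phi_k(y)=\phi_k(y)+\tfrac12(y-x)^\top Q(y-x),\qquad w_k(y)=\tfrac12(y-x)^\top(Q+\tau_kI)(y-x).$$

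The trial point $y^k$ solves the tangent program

$$\min_{y\in\mathbb R^n}\ \Phi_k(y)+\tfrac{\tau_k}2\|y-x\|^2,\tag{5}$$

whose objective equals $\phi_k+w_k$. We call $p_k=-\Phi_k(y^k)$ the *predicted decrease*. By optimality, $-\nabla w_k(y^k)\in\partial\phi_k(y^k)$, so the aggregate plane

$$m_k^*(y)=\phi_k(y^k)-\nabla w_k(y^k)^\top(y-y^k)$$

is a minorant of $\phi_k$.

The first model is $\phi_1=m_0$. In [7], the model $\phi_{k+1}$ is the maximum of $m_0$, $m_k$, $m_k^*$ and whichever older planes are retained. Since $m_k^*\le\phi_k$, induction gives

$$\max\{m_0,m_k,m_k^*\}\le\phi_{k+1}\le\max\{m_0,m_1,\dots,m_k\}.\tag{6}$$

We allow any convex $\phi_{k+1}$ satisfying (6).

---

**Algorithm 1** (Dao and Noll [7], here with an arbitrary starting point)

**Parameters:** $0<\gamma<\tilde\gamma<\Gamma<1$, $\delta>0$, $0<q<T\le\infty$.

1. Choose $x^1\in\mathbb R^n$ and $\tau_1^\sharp>0$, and set $j=1$.
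2. If $x=x^j$ is critical, stop. Otherwise choose a symmetric $Q$ with $-qI\preceq Q\preceq qI$.
3. Set $k=1$, $\phi_1=m_0$ and $\tau_1=\max\{\tau_j^\sharp,\ \delta-\lambda_{\min}(Q)\}$.
4. Compute $y^k$ from (5).
5. Let $\rho_k=F(y^k,x)/\Phi_k(y^k)$. If $\rho_k\ge\gamma$ (*serious step*), set $x^{j+1}=y^k$ and
$$\tau_{j+1}^\sharp=\begin{cases}\min\{\tau_k,T\}&\text{if }\rho_k<\Gamma,\\ \min\{\tau_k/2,T\}&\text{otherwise,}\end{cases}$$
then increase $j$ and return to step 2.
6. Otherwise (*null step*), form $m_k$, $m_k^*$ and a convex $\phi_{k+1}$ satisfying (6).
7. Let $\tilde\rho_k=\big(m_k(y^k)+\tfrac12d_k^\top Qd_k\big)/\Phi_k(y^k)$. Set $\tau_{k+1}=\tau_k$ if $\tilde\rho_k<\tilde\gamma$, and $\tau_{k+1}=2\tau_k$ otherwise. Increase $k$ and return to step 4.

---

By steps 2, 3 and 7, we have $Q+\tau_kI\succeq\max\{\delta,\tau_k-q\}I$. So (5) has a unique solution. Moreover,

$$g_0^\top d_k+w_k(y^k)\le(\phi_k+w_k)(y^k)\le(\phi_k+w_k)(x)=0,$$

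which gives the step bound

$$\max\{\delta,\tau_k-q\}\,\|d_k\|\le2\|g_0\|.\tag{7}$$

If the centers range over a bounded set, then the $g_0$ are bounded. By (7) so are the $d_k$, and hence so are the $g_k$. Thus there are constants $R,L>0$, depending on that set but not on the inner loop, with

$$\|d_k\|\le R,\qquad\|g_k\|\le L\qquad(k\ge0).\tag{8}$$

## 4 Estimates near a non-critical point

The following lemma is the core of the proof.

**Lemma 2** *Suppose $\bar x$ is not critical. Then there are $r,\kappa>0$ such that, in every inner loop with center $x\in B(\bar x,r)$ and for every $k\ge1$,*

$$p_k\ge\kappa\|d_k\|\qquad\text{and}\qquad p_k\ge\kappa\min\{1,1/\tau_k\}.\tag{9}$$

*Proof* Take $u,\eta$ from Lemma 1(i), and choose $r$ so that its conclusion holds for $x,y\in B(\bar x,2r)$. Take $R,L$ from (8) for centers in $B(\bar x,r)$, and put

$$\theta_0=\min\Big\{\frac{cr^2}{L+2\eta},\ \frac{2\eta}q,\ R\Big\}.$$

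Let $0\le\theta\le\theta_0$. By (4), every plane $m_i$ of the inner loop satisfies

$$m_i(x+\theta u)\le\begin{cases}\theta g_i^\top u\le-2\eta\theta&\text{if }\|d_i\|\le r,\\ -cr^2+L\theta\le-2\eta\theta&\text{if }\|d_i\|>r.\end{cases}$$

By (6), the same bound holds for $\phi_k$. Hence $\Phi_k(x+\theta u)\le-2\eta\theta+q\theta^2/2\le-\eta\theta$. Comparing $y^k$ with $x+\theta u$ in (5), we obtain

$$p_k\ge\eta\theta+\tfrac{\tau_k}2\big(\|d_k\|^2-\theta^2\big).$$

The choice $\theta=\theta_0\|d_k\|/R\le\min\{\theta_0,\|d_k\|\}$ gives $p_k\ge(\eta\theta_0/R)\|d_k\|$. The choice $\theta=\min\{\theta_0,\eta/\tau_k\}$ gives $p_k\ge\frac\eta2\min\{\theta_0,\eta/\tau_k\}$. So (9) holds with $\kappa=\eta\min\{\theta_0/R,\theta_0/2,\eta/2\}$. □

An inner loop is entered only at a non-critical center $x$. Lemma 2 with $\bar x=x$ therefore shows that $p_k>0$, so the quotients in steps 5 and 7 are well defined.

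We next bound the proximity parameter.

**Lemma 3** *Suppose $\bar x$ is not critical. After decreasing $r$ in Lemma 2 if necessary, there is $\bar\tau$ such that every inner loop with center $x^j\in B(\bar x,r)$ satisfies*

$$\tau_k\le\max\{\tau_j^\sharp,\bar\tau\}\qquad\text{for all }k.\tag{10}$$

*Proof* Put $\varepsilon=(\tilde\gamma-\gamma)\kappa/2$. Keeping $\kappa$ and $L$, decrease $r$ so that Lemma 1(ii) holds with this $\varepsilon$ on $B(\bar x,2r)$.

Suppose $\tau_k$ is doubled, so that $\rho_k<\gamma$ and $\tilde\rho_k\ge\tilde\gamma$. If $\|d_k\|\le r$, then Lemma 1(ii) gives $s_k\le\varepsilon\|d_k\|+c\|d_k\|^2$. Using (9) and $F(y^k,x^j)-m_k(y^k)=s_k$, we get

$$2\varepsilon\|d_k\|\le(\tilde\gamma-\gamma)p_k<(\tilde\rho_k-\rho_k)p_k=s_k-\tfrac12d_k^\top Qd_k\le\varepsilon\|d_k\|+\big(c+\tfrac q2\big)\|d_k\|^2.$$

Thus doubling always requires $\|d_k\|\ge\sigma:=\min\{r,\varepsilon/(c+q/2)\}$, and then (7) gives $\tau_k\le q+2L/\sigma$. Since $\tau_1\le\max\{\tau_j^\sharp,q+\delta\}$, the bound (10) holds with $\bar\tau=\max\{q+\delta,\ 2q+4L/\sigma\}$. □

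## 5 Convergence of the algorithm

We deal with the null steps first.

**Lemma 4** *Every inner loop ends with a serious step.*

*Proof* Suppose the inner loop at $x$ is infinite, and apply Lemmas 2 and 3 with $\bar x=x$. The $\tau_k$ are bounded, so $\inf_kp_k>0$ and only finitely many doublings occur. For all large $k$, therefore, $\tilde\rho_k<\tilde\gamma$ and $w_k=w$ does not depend on $k$.

For these $k$, let $v_k=(\phi_k+w)(y^k)\le0$ be the optimal value of (5). The quadratic function $m_k^*+w$ has value $v_k$ and gradient zero at $y^k$, and its Hessian is $\succeq\delta I$. Since $\phi_{k+1}\ge m_k^*$,

$$v_{k+1}\ge v_k+\tfrac\delta2\|y^{k+1}-y^k\|^2.$$

So $v_k$ converges and $y^{k+1}-y^k\to0$.

By (8), the functions $m_k+w$ have a common Lipschitz constant $C$ on $B(x,R)$. Since $\phi_{k+1}\ge m_k$ and $m_k(y^k)-\phi_k(y^k)=(1-\tilde\rho_k)p_k$,

$$v_{k+1}\ge(m_k+w)(y^k)-C\|y^{k+1}-y^k\|\ge v_k+(1-\tilde\gamma)p_k-C\|y^{k+1}-y^k\|.$$

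This forces $p_k\to0$, a contradiction. □

We can now prove the main result.

**Theorem 1** *Let $f,h:\mathbb R^n\to\mathbb R$ be lower-$C^1$, and let $x^1\in\mathbb R^n$. Then Algorithm 1 either stops at a critical point, or generates an infinite sequence of serious iterates $x^j$, every accumulation point $x^*$ of which satisfies $0\in\partial_1F(x^*,x^*)$. Each critical point is a Karush–Kuhn–Tucker point of (2) or a critical point of constraint violation, as defined in Sect. 2.*

*If, as in [7], $x^1$ is feasible and $\{x:f(x)\le f(x^1)\}$ is bounded, then the $x^j$ are also feasible and bounded.*

*Proof* 1. Let $\pi_j>0$ be the predicted decrease at the serious step from $x^j$ to $x^{j+1}$. By step 5, $F(x^{j+1},x^j)\le-\gamma\pi_j$. The definition of $F$ gives

$$\begin{aligned}&h(x^{j+1})\le h(x^j)-\gamma\pi_j&&\text{if }h(x^j)>0,\\ &f(x^{j+1})\le f(x^j)-\gamma\pi_j\ \text{ and }\ h(x^{j+1})<0&&\text{if }h(x^j)\le0.\end{aligned}$$

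This proves the last assertion of the theorem.

Assume now that the algorithm does not stop, so that the sequence $x^j$ is infinite by Lemma 4. Put $V=f$ if some iterate is feasible, and $V=h$ otherwise. Then there is $j_0$ with

$$V(x^{j+1})\le V(x^j)-\gamma\pi_j\qquad(j\ge j_0).\tag{11}$$

If $x^*$ is an accumulation point, it follows that $V(x^j)$ decreases to $V(x^*)$ for $j\ge j_0$, and that $\pi_j\to0$.

2. Suppose $x^*$ is not critical, and take $r,\kappa,\bar\tau$ from Lemmas 2 and 3 with $\bar x=x^*$. For $j\ge j_0$ put

$$E_j=\|x^j-x^*\|+\frac{V(x^j)-V(x^*)}{\gamma\kappa}.$$

If $E_j\le r$, then $x^j\in B(x^*,r)$, and (9) and (11) give

$$E_{j+1}-E_j\le\|x^{j+1}-x^j\|-\pi_j/\kappa\le0.$$

Since $E_j\to0$ along a subsequence, $E_J\le r$ for some $J\ge j_0$. By induction, $x^j\in B(x^*,r)$ for all $j\ge J$.

The memory element $\tau_{j+1}^\sharp$ never exceeds the last $\tau_k$ of the $j$th inner loop. Hence (10) shows, again by induction, that all proximity parameters from the $J$th inner loop on are at most $\hat\tau=\max\{\tau_J^\sharp,\bar\tau\}$. Now (9) gives $\pi_j\ge\kappa\min\{1,1/\hat\tau\}$ for $j\ge J$, which contradicts $\pi_j\to0$. So $x^*$ is critical.

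3. Finally, let $x^*$ be any critical point. At $(x^*,x^*)$, the first branch of $F$ attains the maximum exactly when $h(x^*)\le0$, and the second exactly when $h(x^*)\ge0$. By (1), we therefore have $0\in\partial f(x^*)$ if $h(x^*)<0$, and $0\in\partial h(x^*)$ if $h(x^*)>0$. If $h(x^*)=0$, then $0\in\mu\,\partial f(x^*)+(1-\mu)\,\partial h(x^*)$ for some $\mu\in[0,1]$. For $\mu>0$ this gives the Karush–Kuhn–Tucker conditions, and for $\mu=0$ it gives $0\in\partial h(x^*)$. □

*Remark 1* In [7, Sect. 5], critical points of constraint violation are defined by a strict inequality, whereas the proof of [7, Lemma 4] also admits $h(x^*)=0$ with $0\in\partial h(x^*)$. We have followed the second reading, because the stated alternative fails under the first. Take $n=1$, $f(x)=(x-1)^2$ and $h(x)=x^3$, and start at $-1$. By part 1 of the proof, the iterates stay in $[-1,0)$, which contains no critical point. So they converge to $0$. There $h(0)=0$, and $f'(0)+\lambda h'(0)=-2$ for every $\lambda$. The assertion $0\in\partial_1F(x^*,x^*)$ does not depend on this convention.

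*Remark 2* The upper bound in (6) serves only to give $\phi_k(x)\le0$ and the bound on $\phi_k(x+\theta u)$ in Lemma 2. One may therefore add to any working model further exactness planes, or further downshifted tangents of $F(\cdot,x)$ drawn within a fixed distance of $x$. After enlarging $R$ and $L$, the proof is unchanged.

## 6 Conclusion

We have derived the convergence theorem of [7] for lower-$C^1$ programs from one comparison in the tangent program, made along a direction in which all working models decrease. The first inequality in (9) bounds the proximity parameter and traps the iterates near a non-critical accumulation point. The second then excludes both an infinite run of null steps and an infinite run of serious steps near that point.
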